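\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Price of Prior Selection in Gaussian Process Bandits\\ with Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian process (GP) bandits whose prior is drawn from a finite set $P$ of candidates with arbitrary means and kernels. The existing Bayesian regret bound for HyperPrior GP Thompson sampling (HP-GP-TS) charges an information gain to every candidate. If each has maximum information gain $\gamma$, that bound can be as large as $\sqrt{T|P|\gamma}+|P|\sqrt T$, up to logarithms. For the same algorithm, under the same assumptions, we prove the bound $\tilde O(\sqrt{T\gamma}+\sqrt{T|P|}\,\gamma^{1/3})$. Its first term involves only the expected information gain of the true prior. We also show that the exponent $1/3$ cannot be lowered below $1/4$. We then let the algorithm repeat each selected arm a random number of times. This variant has no tuning parameters and has regret $O(\sqrt{T(\gamma+|P|)\log|\X|})$ on an arm set $\X$. A matching lower bound shows that this is the minimax rate.
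\end{abstract}

\section{Introduction}
In a Gaussian process bandit, an agent collects noisy rewards from a function drawn from a Gaussian process (GP). The model underlies much of Bayesian optimization. When the prior is known, GP Thompson sampling (GP-TS) on a finite arm set $\X$ has Bayesian regret $O(\sqrt{T\gamma_T\log|\X|})$, where $T$ is the horizon and $\gamma_T$ is the maximum information gain (MIG) \citep{russo,takeno24}. Often the agent has only a set $P$ of candidate priors. We ask how much additional regret this causes.

Table~\ref{tab} lists the guarantees that allow arbitrary means and kernels. The elimination algorithm PE-GP-UCB of \citet{ziomek25} pays $|P|$ times the largest MIG $\hat\gamma_T$. \citet{hong} and \citet{lu} proposed sampling first a prior and then a function from their posteriors. \citet{sandberg} call this algorithm HyperPrior GP-TS (HP-GP-TS). They identified gaps in its earlier analyses and proved a bound in terms of $\bar\gamma_T(P_1)$, a sum of one MIG per candidate, each evaluated at the expected number of times that candidate is selected. This sum can still be of order $|P|\hat\gamma_T$. In their experiments, however, the regret barely changes with $|P|$.

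\begin{table}[ht]
\centering
\caption{Regret with unknown mean and kernel, omitting logarithms and taking $\hat\gamma_T\ge1$. Here $\gamma^*_T$ is the expected MIG of the true prior, and $\gamma_T^*\le\min\{\hat\gamma_T,\bar\gamma_T(P_1)\}$. The first row holds for each fixed true prior; the others average over the hyperprior.}
\label{tab}
\begin{tabular}{llll}\toprule
Work & Algorithm & Bound & Rate\\\midrule
\citet{ziomek25} & PE-GP-UCB & upper & $\sqrt{T|P|\hat\gamma_T}$\\
\citet{sandberg} & HP-GP-TS & upper & $\sqrt{T\bar\gamma_T(P_1)}+|P|\sqrt T$\\
Theorem~\ref{thm:hp} & HP-GP-TS & upper & $\sqrt{T\gamma_T^*}+\sqrt{T|P|}\,\hat\gamma_T^{1/3}$\\
Theorem~\ref{thm:rr} & RR-GP-TS & upper & $\sqrt{T\gamma_T^*}+\sqrt{T|P|}$\\
Theorem~\ref{thm:minimax} & any & lower & $\sqrt{T\gamma_T^*}+\sqrt{T|P|}$\\
Theorem~\ref{thm:hplower} & HP-GP-TS & lower & $\sqrt{T|P|}\,\hat\gamma_T^{1/4}$\\\bottomrule
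\end{tabular}
\end{table}

The earlier proofs let a wrong prior explore until its own posterior variance is small. We show that the data reject it sooner. A prior that overstates the variance reacts too strongly to noise, so its posterior mean moves away from the correct one and its likelihood falls. The difficulty is to prove this when the arms are chosen adaptively. Rejection is faster still if an arm is occasionally repeated, because the average of the repeats tests the claimed variance directly. This motivates a second algorithm, Random-Repeat GP-TS (RR-GP-TS).

Our contributions are the following.
\begin{itemize}
\item We prove a regret bound for unmodified HP-GP-TS in which $\bar\gamma_T(P_1)$ is replaced by the expected MIG of the true prior. The other candidates enter through the cube roots of their MIGs, and the term $|P|\sqrt T$ disappears.
\item We show that RR-GP-TS pays only an additive $O(\sqrt{T|P|\log|\X|})$ for not knowing the prior.
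\item We prove that the bound for RR-GP-TS is minimax optimal up to a constant factor, and that HP-GP-TS can miss this rate by a polynomial factor.
\end{itemize}

\section{Background and problem statement}
\paragraph{Problem statement}
We use the Bayesian selection setting of \citet{sandberg}. The arm set $\X$ is finite with $|\X|\ge2$. Each prior $p$ in the finite set $P$ has a mean $\mu_{1,p}$ with $|\mu_{1,p}(x)|\le\mu_{\max}$ and a kernel $k_{1,p}$ with $k_{1,p}(x,x)\le1$. The true prior $p^*$ is drawn from a known hyperprior $P_1$, which we may assume is positive, and then $f\sim\GP(\mu_{1,p^*},k_{1,p^*})$. In round $t$ the agent picks $x_t$ and sees $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\N(0,\sigma^2)$. The Bayesian regret is
\[
\BR(T)=\E\sum_{t=1}^T\big(f(x^*)-f(x_t)\big),\qquad x^*=\argmax_{x\in\X}f(x).
\]
Ties are always broken by a fixed order on $\X$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $\sigma$, and we set
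\[
\beta=2+2\log|\X|,\qquad L=\log(e|\X||P|T),\qquad S=\sum_{p\in P}\sqrt{P_1(p)}\le\sqrt{|P|}.
\]

\paragraph{Gaussian processes}
Let $H_t$ be the history before time $t$, including the selected priors, and let $P_t(p)=\Pb(p^*=p\mid H_t)$ be the hyperposterior. Given $H_t$ and $p^*=p$, the function $f$ is a GP with mean $\mu_{t,p}$ and kernel $k_{t,p}$. Put $\sigma_{t,p}^2(x)=k_{t,p}(x,x)$ and $\tau_{t,p}^2(x)=\sigma^2+\sigma^2_{t,p}(x)$. One observation gives the updates
\begin{equation}\label{eq:update}
\mu_{t+1,p}(z)=\mu_{t,p}(z)+\frac{k_{t,p}(z,x_t)}{\tau^2_{t,p}(x_t)}\big(y_t-\mu_{t,p}(x_t)\big),\qquad
\sigma^2_{t+1,p}(z)=\sigma^2_{t,p}(z)-\frac{k_{t,p}(z,x_t)^2}{\tau^2_{t,p}(x_t)}.
\end{equation}

\paragraph{Information gain}
The MIG $\gamma_{T,p}$ is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over the Gram matrices $\mathbf K$ of $k_{1,p}$ at $T$ arms, with repetitions allowed. For every sequence of arms,
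\begin{equation}\label{eq:mig}
\sum_{t=1}^T\sigma_{t,p}^2(x_t)\le C\gamma_{T,p},\qquad C=2/\log(1+\sigma^{-2})
\end{equation}
\citep[Lemmas 5.3 and 5.4]{srinivas}. This remains true if further observations are inserted between these $T$ rounds, since they only lower the variances. Let $\Gamma_p:[0,\infty)\to[0,\infty)$ be concave with $\Gamma_p(t)\ge\gamma_{t,p}$ for $t=1,\dots,T$, and define
\[
\gamma_T^*=\sum_{p}P_1(p)\gamma_{T,p},\qquad \hat\gamma_T=\max_p\gamma_{T,p},\qquad \bar\gamma_T(P_1)=\sum_p\Gamma_p(P_1(p)T).
\]
Concavity gives $\Gamma_p(P_1(p)T)\ge P_1(p)\Gamma_p(T)$, so $\gamma_T^*\le\bar\gamma_T(P_1)$.

\paragraph{Distances between predictions}
The Bhattacharyya distance is $B(Q,Q')=-\log\int\sqrt{dQ\,dQ'}$, and the Hellinger metric $h$ is given by $h^2=1-e^{-B}$. Let $\kappa=4(1+\sigma^2)$. For $0<u,u'\le1+\sigma^2$,
\begin{equation}\label{eq:bhat}
B\big(\N(a,u),\N(a',u')\big)=\frac{(a-a')^2}{4(u+u')}-\frac14\log\Big(1-\frac{(u-u')^2}{(u+u')^2}\Big)\ge\frac{(a-a')^2+(u-u')^2}{\kappa^2}.
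\end{equation}

\section{Algorithms}
Algorithm~\ref{alg} describes both methods. It runs in episodes, each of which plays one arm $m_t$ times. From now on $t$ indexes episodes.

\begin{algorithm}[ht]
\caption{HP-GP-TS and RR-GP-TS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Priors $\{\mu_{1,p},k_{1,p}\}_{p\in P}$, hyperprior $P_1$.
\FOR{$t=1,2,\dots$}
\STATE Draw $p_t\sim P_t$ and $\tilde f_t\sim\GP(\mu_{t,p_t},k_{t,p_t})$, and let $x_t=\argmax_x\tilde f_t(x)$.
\STATE \textbf{HP-GP-TS:} let $m_t=1$.
\STATE \textbf{RR-GP-TS:} let $\ell_t=\lceil\sigma^2/\sigma^2_{t,p_t}(x_t)\rceil$, or $\ell_t=1$ if $\sigma_{t,p_t}(x_t)=0$. Let $m_t=1+\ell_t$ with probability $1/\ell_t$, and $m_t=1$ otherwise.
\STATE Play $x_t$ for $m_t$ rounds and let $y_t$ be the average reward.
\STATE Update every GP posterior. Let $P_{t+1}(p)\propto P_t(p)Q_{t,p}(y_t)$, where $Q_{t,p}$ is the density of $\N\big(\mu_{t,p}(x_t),\sigma^2_{t,p}(x_t)+\sigma^2/m_t\big)$.
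\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{HyperPrior Thompson sampling}
With $m_t=1$, episodes are rounds and we recover the algorithm of \citet{lu} and \citet{sandberg}. It is exact Thompson sampling for the mixture prior. In particular it satisfies \emph{probability matching}: given $H_t$, the pair $(p_t,\tilde f_t)$ is an independent copy of $(p^*,f)$.

\subsection{Thompson sampling with random repeats}
A single reward says little about a posterior variance that is far below $\sigma^2$. After $\ell_t$ repeats, the noise in the average is no larger than the variance claimed by $p_t$, and the claim can be tested. Repeating every time would spend too many rounds on arms of low variance. RR-GP-TS therefore repeats with probability $1/\ell_t$, so that every episode has expected length $2$, whichever arm was drawn. The average reward is a sufficient statistic, so the posteriors are exact and probability matching still holds.

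\section{Regret analysis}
Write $s_t=\sigma_{t,p_t}(x_t)$ and $s_t^*=\sigma_{t,p^*}(x_t)$ for the posterior standard deviations under the selected and the true prior. Let
\[
\Delta_t=\mu_{t,p_t}(x_t)-\mu_{t,p^*}(x_t),\qquad Z_t=\max_{x\in\X}\frac{(\tilde f_t(x)-\mu_{t,p_t}(x))_+}{\sigma_{t,p_t}(x)},
\]
with $0/0=0$. Probability matching gives $\E f(x^*)=\E\tilde f_t(x_t)$ and $\E f(x_t)=\E\mu_{t,p^*}(x_t)$. Hence, for both algorithms,
\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\E[f(x^*)-f(x_t)]\le\underbrace{\sum_{t=1}^T\E[Z_ts_t]}_{\text{(I)}}+\underbrace{\sum_{t=1}^T\E|\Delta_t|}_{\text{(II)}}.
\end{equation}
The use of $Z_t$ follows \citet{takeno24}. Integrating the bound $\Pb(Z_t>z\mid H_t,p_t)\le|\X|e^{-z^2/2}$ gives
\begin{equation}\label{eq:Z}
\E[Z_t^2\mid H_t,p_t]\le\beta,\qquad \E(Z_t-\sqrt{2L})_+\le1/T.
\end{equation}
We control term (II) with the potential $\sum_p\sqrt{P_t(p)}$. \citet{lattimore} used this potential for the posterior of the optimal arm, and we apply it to the hyperposterior.

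\begin{lemma}\label{lem:hyper}
Let $w_t=P_t(p_t)$ and $h_t=h(Q_{t,p_t},Q_{t,p^*})$. Both algorithms satisfy
\[
\E[w_t^{-1/2}]\le S,\qquad \sum_{t=1}^T\E[\sqrt{w_t}\,h_t^2]\le4S,\qquad \textup{(II)}\lesssim(\sqrt\beta+\mu_{\max})S\sqrt T.
\]
\end{lemma}

\subsection{Analysis of HP-GP-TS}
In term (I), the rounds with $s_t\lesssim s_t^*$ are covered by \eqref{eq:mig} for the true prior. It remains to count the rounds in which the selected prior overstates the variance. Put
\[
\lambda=1+\sigma^{-2},\qquad T_p=TP_1(p),\qquad d_p=1+\lfloor3\gamma_{T,p}\rfloor,\qquad v_p=(1+2\sigma^2)d_p/T,
\]
and define
\[
A_t(p,v)=\Big\{x:\ v<\sigma^2_{t,p}(x)\le2v,\ \ \sigma^2_{t,p^*}(x)\le\frac v{4\lambda}\Big\},\qquad
N(p,v)=\sum_{t=1}^T\Pb\big(p_t=p,\ x_t\in A_t(p,v)\big).
\]

We count these rounds by following the gap $\mu_{t,p}(z)-\mu_{t,p^*}(z)$ at each fixed arm $z$. While $p$ is plausible, the gap must be near zero at most of the arms that $p$ selects. At scale $v$, however, the kernel of $p$ has effective rank at most $d_p$. The excess variance must then also appear in the covariances, so playing one arm shakes the gap at many others. A discrete version of Tanaka's formula limits how much a process can fluctuate while it stays near zero. Comparing the two effects gives our main lemma.

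\begin{lemma}\label{lem:count}
For HP-GP-TS, every $p\in P$ and every $v$ with $v_p\le v\le1$,
\[
N(p,v)\lesssim\min\big\{T_p,\ L^{4/5}(T_pd_p)^{2/5}v^{-3/5}\big\}.
\]
\end{lemma}

Each counted round costs about $\sqrt v$. Since $3/5>1/2$, the costs are summable over dyadic $v$, and we obtain the following bound.

\begin{theorem}\label{thm:hp}
If $p^*\sim P_1$ and $f\sim\GP(\mu_{1,p^*},k_{1,p^*})$, then for every $T$ the Bayesian regret of HP-GP-TS satisfies
\begin{equation}\label{eq:main}
\BR(T)\lesssim\sqrt{T\beta\gamma_T^*}+L^{7/6}\sqrt T\sum_{p\in P}\sqrt{P_1(p)}\,(1+\gamma_{T,p})^{1/3}+\mu_{\max}S\sqrt T.
\end{equation}
It also satisfies
\begin{equation}\label{eq:second}
\BR(T)\lesssim\sqrt{T\beta\bar\gamma_T(P_1)}+(\sqrt\beta+\mu_{\max})S\sqrt T.
\end{equation}
\end{theorem}

The sum in \eqref{eq:main} is at most $\sqrt{|P|}(1+\hat\gamma_T)^{1/3}$. Suppose that $\mu_{\max}=O(1)$ and all the MIGs are of order $\gamma$. Then HP-GP-TS attains the known-prior bound $O(\sqrt{T\gamma\log|\X|})$, with no dependence on $|P|$, whenever $|P|\le\gamma^{1/3}/L^{7/3}$. The candidates need not resemble each other in any way.

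\subsection{Analysis of RR-GP-TS}
With repeats, an overstated variance is visible within one episode. If $s_t>2s_t^*$, a long episode makes $h_t$ at least a constant, and such an episode has probability $\gtrsim s_t^2$. Lemma~\ref{lem:hyper} then controls the excess variance as well as the means.

\begin{theorem}\label{thm:rr}
Under the assumptions of Theorem~\ref{thm:hp}, the Bayesian regret of RR-GP-TS over its first $T$ rounds satisfies, for every $T$,
\[
\BR(T)\lesssim\sqrt{T\beta\gamma_T^*}+(\sqrt\beta+\mu_{\max})S\sqrt T.
\]
In particular, if $\mu_{\max}\le\sqrt\beta$, then $\BR(T)\lesssim\sqrt{T(\gamma_T^*+|P|)\log|\X|}$.
\end{theorem}

\subsection{Lower bounds}
For fixed $\sigma$, the last bound is optimal up to a constant, including the factor $\log|\X|$ on both terms.

\begin{theorem}\label{thm:minimax}
There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $K\ge1$ and $T$ be integers, and let $\gamma$ satisfy
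\[
\gamma\ge\max\{1,\log N\log K\},\qquad N\ge(2+2\gamma+K)^9,\qquad T\ge2\sigma^2(\gamma+K).
\]
Then there is an instance with $|\X|=N$, $|P|=K$, zero means, uniform $P_1$ and $\hat\gamma_T\le\gamma$ on which every algorithm has $\BR(T)\ge c\,\sigma\sqrt{T(\gamma+K)\log N}$.
\end{theorem}

HP-GP-TS does not attain this rate. It can spread its queries evenly over $d$ independent directions, and then it needs about $\sqrt d$ times as many observations to detect a wrong variance.

\begin{theorem}\label{thm:hplower}
There are absolute constants $c,d_0>0$ with the following property. Let $\sigma=1$, and let $d\ge d_0$, $K\ge400$ and $T\ge Kd$ be integers. Then there is an instance with $|\X|=2Kd$, $|P|=K$, zero means, uniform $P_1$ and $\hat\gamma_T\le\frac d2\log(1+K)$ on which HP-GP-TS has
\[
\BR(T)\ge c\,d^{1/4}\sqrt{TK\log d}.
\]
\end{theorem}

Take $K=d$ and $T=d^2$. On this instance HP-GP-TS has regret $\Omega(d^{3/4}\sqrt T)$, while RR-GP-TS has regret $O(d^{1/2}\sqrt T\log d)$. The same choice shows that \eqref{eq:main} is false with any exponent below $1/4$ in place of $1/3$.

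\subsection{Comparison to the previous analysis of HP-GP-TS}
For fixed $\sigma$, the main theorem of \citet{sandberg} has the leading terms
\[
\sqrt{T\bar\gamma_T(P_1)\log(|\X|T)}+\sqrt{T|P|\log T}+|P|\sqrt T\big(1+\mu_{\max}+\E\max_x|f(x)|\big).
\]
The first term comes from their lemma that HP-GP-TS satisfies
\begin{equation}\label{eq:source}
\E\sum_{t=1}^Ts_t^2\le C\bar\gamma_T(P_1).
\end{equation}
Bound \eqref{eq:second} keeps this lemma and replaces their confidence sets by Lemma~\ref{lem:hyper}. This removes the factors $\log T$ and the linear dependence on $|P|$. Bound \eqref{eq:main} and Theorem~\ref{thm:rr} do not use \eqref{eq:source}.

As an example, take a uniform hyperprior over kernels of rank $r$, with $T$ large enough that $\gamma_{T/|P|,p}$ is of order $r\log T$. Up to logarithms, the previous bound is $\sqrt{T|P|r}+|P|\sqrt T$. Theorem~\ref{thm:hp} gives $\sqrt{Tr}+\sqrt{T|P|}\,r^{1/3}$, and Theorem~\ref{thm:rr} gives $\sqrt{Tr}+\sqrt{T|P|}$.

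\section{Conclusion}
We have shown that Thompson sampling with a hyperprior does not have to pay the full information gain of every candidate. With random repeats, the cost of prior selection is additive and the regret is minimax optimal. For unmodified HP-GP-TS, the best exponent in \eqref{eq:main} lies between $1/4$ and $1/3$, and we have not determined it. Our guarantees hold in expectation, and optimality refers to the class of all priors with a given MIG. Particular kernels may allow lower regret.

\appendix
\section{Extended discussion of related work}
\citet{wang14}, \citet{berkenkamp} and \citet{ziomek24} treat an unknown lengthscale when $f$ is a fixed element of a reproducing kernel Hilbert space. In the Bayesian setting, \citet{wang26} analyzes GP-UCB with maximum likelihood over a Mat\'ern family of known smoothness. That work uses the classical Hellinger affinity martingale, as we do in Step~1 of the proof of Lemma~\ref{lem:count}. In its setting all candidates have posterior variances within constant factors of each other, so overstated variances are not an obstacle. \citet{afshar} select among general base learners in a Bayesian bandit, with a bound that multiplies the regret of the best learner by the number of learners. For a known smooth kernel, \citet{iwazaki} and \citet{takeno26} improve on MIG-based bounds by using the geometry of the sample paths. We assume no such structure.

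Tsallis potentials for Thompson sampling are also studied by \citet{bubeck}. \citet{calandriello} repeat an arm a number of times inversely proportional to its posterior variance, in order to save computation with a known kernel. Our repeats are randomized and serve to test the prior. The second construction for Theorem~\ref{thm:minimax} uses the change of measure of \citet{auer}. The factor $\sqrt d$ behind Theorem~\ref{thm:hplower} is the familiar threshold for detecting a signal in $d$ dimensions \citep{ingster}.

\section{Proofs}
\subsection{The hyperposterior}
\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Let $S_t=\sum_q\sqrt{P_t(q)}$, and let $\E_t$ denote expectation given $(H_t,p_t,x_t,m_t)$. Under this conditioning $p^*\sim P_t$, and $y_t$ has density $\bar Q_t=\sum_qP_t(q)Q_{t,q}$. Put $h_{t,q}=h(Q_{t,q},\bar Q_t)$. Bayes' rule gives $\E_t\sqrt{P_{t+1}(q)}=\sqrt{P_t(q)}(1-h_{t,q}^2)$, so
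\[
\E_t[S_t-S_{t+1}]=\sum_q\sqrt{P_t(q)}\,h_{t,q}^2\ge0.
\]
In particular $\E[w_t^{-1/2}]=\E S_t\le S$. By the triangle inequality,
\[
\E_t[\sqrt{w_t}\,h_t^2]\le2\sqrt{w_t}\,h_{t,p_t}^2+2\sum_qP_t(q)h_{t,q}^2\le4\,\E_t[S_t-S_{t+1}].
\]
Summing over $t$ proves the second claim.

By \eqref{eq:bhat} and $1-e^{-B}\ge B/(1+B)$, we have $h_t^2\ge\Delta_t^2/(\Delta_t^2+\kappa^2)$. The Cauchy--Schwarz inequality and the second claim give
\begin{equation}\label{eq:II}
\text{(II)}\le\sqrt{4S}\Big(\sum_{t=1}^T\E\big[w_t^{-1/2}(\Delta_t^2+\kappa^2)\big]\Big)^{1/2}.
\end{equation}
Let $F=\max_x|f(x)|$ and $M=\max_p\E[F^4\mid p^*=p]^{1/4}$. The Gaussian union bound gives $M\lesssim\sqrt\beta+\mu_{\max}$. Let $\phi_t(p)=\E[F^2\mid H_t,p^*=p]$. By Jensen's inequality, $\Delta_t^2\le2\phi_t(p_t)+2\phi_t(p^*)$. Moreover,
\begin{align*}
\E[w_t^{-1/2}\phi_t(p_t)]&=\sum_p\E\big[\sqrt{P_t(p)}\,\phi_t(p)\big]\le\sum_p\sqrt{\E[P_t(p)\phi_t(p)^2]}\le\sum_p\sqrt{\E[F^4\ind\{p^*=p\}]}\le SM^2,\\
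\E[w_t^{-1/2}\phi_t(p^*)]&=\sum_p\E\big[\sqrt{P_t(p)}\,F^2\big]\le\sum_p\sqrt{P_1(p)\,\E F^4}\le SM^2.
\end{align*}
Substituting into \eqref{eq:II} yields $\text{(II)}\le2S\sqrt{T(4M^2+\kappa^2)}$.
\end{proof}

\subsection{HP-GP-TS}
We first make the notion of effective rank precise.

\begin{lemma}\label{lem:rank}
If $v_p\le v\le1$, then after any history $k_{t,p}=k'+k''$, where $k'$ and $k''$ are positive semidefinite, $k'$ has rank less than $d_p$, and $k''(x,x)\le v/2$ for all $x$.
\end{lemma}
\begin{proof}
Under prior $p$, choose arms $z_1,z_2,\dots$ for as long as possible, subject to
\[
\mathrm{Var}\big(f(z_i)\mid f(z_1),\dots,f(z_{i-1})\big)>v/2.
\]
Suppose that $d_p$ arms are chosen. Query each of them $m=\lceil2\sigma^2/v\rceil\le(1+2\sigma^2)/v$ times. As $v\ge v_p$, this takes at most $T$ queries. Given the earlier noisy batches, $f(z_i)$ still has variance above $v/2$. So batch $i$ adds information at least $\frac12\log(1+mv/(2\sigma^2))\ge\frac12\log2>\frac13$. The total exceeds $d_p/3>\gamma_{T,p}$, a contradiction.

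The procedure therefore stops with a set $\mathcal Z$ of fewer than $d_p$ arms such that $\mathrm{Var}(f(x)\mid f|_{\mathcal Z})\le v/2$ for all $x$. Let $k''$ be the kernel obtained from $k_{t,p}$ by conditioning also on $f|_{\mathcal Z}$. Additional observations lower variances, so $k''(x,x)\le v/2$. By the Gaussian conditioning formula, $k'=k_{t,p}-k''$ is positive semidefinite with rank at most $|\mathcal Z|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Since $\Pb(p_t=p)=P_1(p)$, we have $N(p,v)\le T_p$. This also proves the second bound when $T_p<1$, so assume $T_p\ge1$.

Let $\F_t$ be the $\sigma$-field generated by $H_t$ and $p^*$. By probability matching,
\[
\pi_t(x):=\Pb(p^*=p,\,x^*=x\mid H_t)=\Pb(p_t=p,\,x_t=x\mid\F_t).
\]
Define the $\F_t$-measurable quantities
\begin{gather*}
D_t(x)=\mu_{t,p}(x)-\mu_{t,p^*}(x),\qquad J_t=\sum_{u<t}B_u(x_u),\\
B_t(x)=B\big(\N(\mu_{t,p}(x),\tau^2_{t,p}(x)),\ \N(\mu_{t,p^*}(x),\tau^2_{t,p^*}(x))\big).
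\end{gather*}
Fix $\eta\in(0,L]$, to be chosen at the end. Let $G_t=\{x\in A_t(p,v):B_t(x)\le\eta\}$ if $J_t\le L$, and let $G_t=\emptyset$ otherwise. Put $a_t=\sum_{x\in G_t}\pi_t(x)$.

\medskip\noindent\textbf{Step 1: rounds in which the predictions differ.}
For $q\in P$, let $J_t^q$ be $J_t$ computed with $q$ in place of $p^*$. It is a function of $H_t$. By Bayes' rule,
\[
\E\big[\sqrt{P_{t+1}(p)P_{t+1}(q)}\bigm|H_t,p_t,x_t\big]=\sqrt{P_t(p)P_t(q)}\,e^{-B(Q_{t,p},Q_{t,q})}.
\]
Thus $\sqrt{P_t(p)P_t(q)}\,e^{J_t^q}$ is a martingale with respect to $(H_t)$, with mean at most $1$. It follows that
\[
\Pb(p_t=p,\,J_t>L)=\sum_q\E\big[P_t(p)P_t(q)\ind\{J_t^q>L\}\big]\le|P|e^{-L}\le1/T.
\]
On every path, at most $1+L/\eta$ rounds have both $J_t\le L$ and $B_t(x_t)>\eta$. Therefore
\begin{equation}\label{eq:step1}
N(p,v)\le2+\frac L\eta+\E\sum_{t=1}^Ta_t.
\end{equation}

\medskip\noindent\textbf{Step 2: an upper bound on the fluctuations near zero.}
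Given $(\F_t,p_t,x_t)$, the innovation $\xi_t=(y_t-\mu_{t,p^*}(x_t))/\tau_{t,p^*}(x_t)$ is standard normal. By \eqref{eq:update},
\[
D_{t+1}(z)-D_t(z)=b_t(z,x_t)\xi_t-e_t(z),
\]
where
\[
b_t(z,x)=\tau_{t,p^*}(x)\Big(\frac{k_{t,p}(z,x)}{\tau^2_{t,p}(x)}-\frac{k_{t,p^*}(z,x)}{\tau^2_{t,p^*}(x)}\Big),\qquad
e_t(z)=\frac{k_{t,p}(z,x_t)D_t(x_t)}{\tau^2_{t,p}(x_t)}.
\]
Let $Y_t(z)=\ind\{z\in G_t\}\sum_{x\in G_t}\pi_t(x)b_t(z,x)^2$. We claim that, for all $z$ and $t$,
\begin{equation}\label{eq:step2}
\E\Big[\sum_{u=t}^TY_u(z)\Bigm|\F_t\Big]\lesssim\sqrt{\eta vL}.
\end{equation}
The summands vanish before the first $u\ge t$ with $z\in G_u$. By conditioning at that stopping time, it suffices to prove \eqref{eq:step2} on the event $z\in G_t$.

Abbreviate $b_u=b_u(z,x_u)$, $e_u=e_u(z)$ and $\delta_u=b_u\xi_u-e_u$. Let $I_u=\ind\{J_{u+1}\le2L\}$. This indicator is nonincreasing in $u$ and is determined by $(\F_u,x_u)$. All the $\tau^2$ lie in $[\sigma^2,1+\sigma^2]$. Telescoping the variance update in \eqref{eq:update} gives
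\[
\sum_{u=t}^Tk_{u,q}(z,x_u)^2\le(1+\sigma^2)\sigma_{t,q}^2(z)\lesssim v\qquad\text{for }q\in\{p,p^*\}.
\]
Also, \eqref{eq:bhat} gives $\sum_uI_uD_u(x_u)^2\le2\kappa^2L$. Hence, on every path,
\begin{equation}\label{eq:budget}
\sum_{u=t}^Tb_u^2\lesssim v,\qquad\sum_{u=t}^TI_u|e_u|\lesssim\sqrt{vL},
\end{equation}
where the second bound uses the Cauchy--Schwarz inequality.

Put $\omega=\kappa\sqrt\eta$ and $\psi(a)=\sqrt{\omega^2+a^2}$. This function is convex and $1$-Lipschitz, and $\psi''\ge1/(12\omega)$ on $[-2\omega,2\omega]$. Define
\[
R_u=\psi(D_{u+1}(z))-\psi(D_u(z))-\psi'(D_u(z))\delta_u\ge0.
\]
Because $I_u$ is nonincreasing, the differences of $\psi$ telescope, and
\[
\sum_{u=t}^TI_uR_u\le\Big|\sum_{u=t}^TI_u\delta_u\Big|-\sum_{u=t}^TI_u\psi'(D_u(z))\delta_u.
\]
Both $I_ub_u\xi_u$ and $I_u\psi'(D_u(z))b_u\xi_u$ are martingale differences. By \eqref{eq:budget},
\begin{equation}\label{eq:tanaka}
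\E\Big[\sum_{u=t}^TI_uR_u\Bigm|\F_t\Big]\le\E\Big[\sum_{u=t}^Tb_u^2\Bigm|\F_t\Big]^{1/2}+2\,\E\Big[\sum_{u=t}^TI_u|e_u|\Bigm|\F_t\Big]\lesssim\sqrt{vL}.
\end{equation}

Now suppose that $z$ and $x_u$ both lie in $G_u$. Then $J_{u+1}\le L+\eta$, so $I_u=1$. By \eqref{eq:bhat} and $B_u(z)\le\eta$,
\[
|D_u(z)|\le\omega\qquad\text{and}\qquad\tfrac34v\le\sigma^2_{u,p}(z)-\sigma^2_{u,p^*}(z)\le\omega.
\]
Both covariances in $b_u$ are at most $2v$ in absolute value, so $|b_u|\lesssim v\lesssim\omega$. The bound on $\psi''$ and convexity give $R_u\ge\min\{\delta_u^2,\omega^2\}/(24\omega)$. Whatever the value of $e_u$, the event $|\delta_u|\ge|b_u|$ has conditional probability at least $\Pb(\xi_u\ge1)>0.15$. Thus $\E[I_uR_u\mid\F_u,p_u,x_u]\gtrsim b_u^2/\omega$.

Averaging over $(p_u,x_u)$, and using $R_u\ge0$ in all other cases, we get $\E[I_uR_u\mid\F_u]\gtrsim Y_u(z)/\omega$. Together with \eqref{eq:tanaka}, this proves \eqref{eq:step2}.

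\medskip\noindent\textbf{Step 3: a lower bound on the fluctuations.}
Consider the following matrices, indexed by $G_t$:
\[
W=\mathrm{diag}\big(\sqrt{\pi_t(x)}\big),\quad U=Wk_{t,p}W,\quad V=Wk_{t,p^*}W,\quad \Theta=\mathrm{diag}\big(\tau^2_{t,p}(x)/\tau^2_{t,p^*}(x)\big).
\]
The $(z,x)$ entry of $U-V\Theta$ is $\sqrt{\pi_t(z)\pi_t(x)}\,b_t(z,x)\,\tau^2_{t,p}(x)/\tau_{t,p^*}(x)$. Hence $\sum_z\pi_t(z)Y_t(z)\gtrsim\|U-V\Theta\|_{\mathrm F}^2$.

Take $k'$ from Lemma~\ref{lem:rank}, and let $\Pi$ be the orthogonal projection onto the range of $Wk'W$. On $G_t$ we have $k'(x,x)\ge v/2$ and $k_{t,p^*}(x,x)\le v/(4\lambda)$. Since $V$ is positive semidefinite and $\|\Theta\|_{\mathrm{op}}\le\lambda$,
\[
\tr(\Pi U)\ge\tr(Wk'W)\ge a_tv/2,\qquad|\tr(\Pi V\Theta)|\le\lambda\tr V\le a_tv/4.
\]
So $a_tv/4\le\tr(\Pi(U-V\Theta))\le\sqrt{d_p}\,\|U-V\Theta\|_{\mathrm F}$, which gives
\begin{equation}\label{eq:step3}
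a_t^2\lesssim\frac{d_p}{v^2}\sum_z\pi_t(z)Y_t(z).
\end{equation}

\medskip\noindent\textbf{Step 4: averaging over the arms.}
Let $\hat\pi_t(z)=\max_{u\le t}\pi_u(z)$, with $\hat\pi_0=0$. Its increments are nonnegative and $\F_t$-measurable. Summation by parts and \eqref{eq:step2} give
\[
\E\sum_{t=1}^T\pi_t(z)Y_t(z)\le\E\sum_{t=1}^T\big(\hat\pi_t(z)-\hat\pi_{t-1}(z)\big)\sum_{u=t}^TY_u(z)\lesssim\sqrt{\eta vL}\;\E\hat\pi_T(z).
\]
The posterior probability $\pi_t(z)$ is a $[0,1]$-valued martingale with respect to $(H_t)$. Doob's inequality gives $\Pb(\hat\pi_T(z)\ge a)\le\pi_1(z)/a$. Integrating this over $a\in[1/(|\X|T),1]$ and summing over $z$, we obtain
\[
\sum_z\E\hat\pi_T(z)\le1/T+P_1(p)L\le2P_1(p)L,
\]
where we used $T_p\ge1$. With \eqref{eq:step3}, this yields
\[
\Big(\E\sum_{t=1}^Ta_t\Big)^2\le T\,\E\sum_{t=1}^Ta_t^2\lesssim T_pd_p\sqrt\eta\,(L/v)^{3/2}.
\]
By \eqref{eq:step1}, $N(p,v)\lesssim L/\eta+(T_pd_p)^{1/2}\eta^{1/4}(L/v)^{3/4}$. Choose $\eta=L^{1/5}v^{3/5}(T_pd_p)^{-2/5}$, which is at most $L$. Both terms then equal $L^{4/5}(T_pd_p)^{2/5}v^{-3/5}$.
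\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
By \eqref{eq:Z} and the Cauchy--Schwarz inequality, $\text{(I)}\le(T\beta\,\E\sum_ts_t^2)^{1/2}$. Bound \eqref{eq:second} follows from \eqref{eq:decomp}, \eqref{eq:source} and Lemma~\ref{lem:hyper}.

To prove \eqref{eq:main}, let $O_t$ be the event that $s_t^2>\max\{2v_{p_t},\,8\lambda(s_t^*)^2\}$. By \eqref{eq:mig},
\[
\E\sum_ts_t^2\ind\{O_t^c\}\le2\sum_pT_pv_p+8\lambda C\gamma_T^*\lesssim1+\gamma_T^*.
\]
Hence $\E\sum_tZ_ts_t\ind\{O_t^c\}\lesssim\sqrt{T\beta(1+\gamma_T^*)}$.

On $O_t$, let $v\in\{2^{-1},2^{-2},\dots\}$ satisfy $v<s_t^2\le2v$. Then $v\ge v_{p_t}$ and $x_t\in A_t(p_t,v)$. With $u_p=L^{4/3}d_p^{2/3}/T_p$, Lemma~\ref{lem:count} reads $N(p,v)\lesssim T_p\min\{1,(u_p/v)^{3/5}\}$. Summing over dyadic $v$ gives
\[
\E\sum_ts_t\ind\{O_t\}\lesssim\sum_pT_p\sqrt{u_p}\sum_v\min\Big\{\Big(\frac v{u_p}\Big)^{1/2},\Big(\frac v{u_p}\Big)^{-1/10}\Big\}\lesssim L^{2/3}\sum_p\sqrt{T_p}\,d_p^{1/3},
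\]
because the inner sum consists of two geometric series. As $s_t\le1$, we have $Z_ts_t\le\sqrt{2L}\,s_t+(Z_t-\sqrt{2L})_+$. So \eqref{eq:Z} gives
\[
\E\sum_tZ_ts_t\ind\{O_t\}\lesssim1+L^{7/6}\sum_p\sqrt{T_p}\,d_p^{1/3}.
\]
Finally, add term (II) from Lemma~\ref{lem:hyper}. Since $\beta\le2L$ and $S\ge1$, the terms $1$, $\sqrt{T\beta}$ and $S\sqrt{T\beta}$ are absorbed by the middle term of \eqref{eq:main}.
\end{proof}

\subsection{RR-GP-TS}
\begin{proof}[Proof of Theorem~\ref{thm:rr}]
Let the algorithm complete $T$ episodes. They cover the first $T$ rounds, and the regret of every round is nonnegative. Since $\E[m_t\mid H_t,p_t,x_t,p^*,f]=2$,
\[
\BR(T)\le\sum_{t=1}^T\E\big[m_t(f(x^*)-f(x_t))\big]\le2\,\text{(I)}+2\,\text{(II)}.
\]

Suppose that $s_t>2s_t^*$. If $m_t=1+\ell_t$, then $\sigma^2/m_t\le s_t^2$, and the variances of $Q_{t,p_t}$ and $Q_{t,p^*}$ have ratio
\[
\frac{s_t^2+\sigma^2/m_t}{(s_t^*)^2+\sigma^2/m_t}\ge\frac{1+1}{1/4+1}=\frac85.
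\]
By the identity in \eqref{eq:bhat}, $h_t^2$ is then at least a positive absolute constant. The event $m_t=1+\ell_t$ has conditional probability $1/\ell_t\ge s_t^2/(1+\sigma^2)$. Therefore, whether or not $s_t>2s_t^*$,
\[
s_t^2\lesssim(s_t^*)^2+\E[h_t^2\mid H_t,p_t,x_t,p^*].
\]
We apply the Cauchy--Schwarz inequality, first given $(H_t,p_t)$ and then unconditionally. With \eqref{eq:Z}, this gives
\begin{align*}
\E[Z_ts_t]&\le\sqrt\beta\;\E\sqrt{\E[s_t^2\mid H_t,p_t]}\lesssim\sqrt{\beta\,\E[(s_t^*)^2]}+\sqrt\beta\;\E\sqrt{\E[h_t^2\mid H_t,p_t]}\\
&\le\sqrt{\beta\,\E[(s_t^*)^2]}+\sqrt{\beta\,\E[w_t^{-1/2}]\,\E[\sqrt{w_t}\,h_t^2]}.
\end{align*}
Applying \eqref{eq:mig} to the first round of each episode gives $\sum_t\E[(s_t^*)^2]\le C\gamma_T^*$. Summing over $t$ and using Lemma~\ref{lem:hyper}, we find $\text{(I)}\lesssim\sqrt{T\beta\gamma_T^*}+S\sqrt{T\beta}$. The same lemma bounds (II).
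\end{proof}

\subsection{Lower bounds}
If a kernel has rank at most $d$ and variances at most $\varepsilon^2$, then concavity of the logarithm bounds its MIG by
\begin{equation}\label{eq:lowrank}
\frac d2\log\Big(1+\frac{T\varepsilon^2}{d\sigma^2}\Big)\le\frac{T\varepsilon^2}{2\sigma^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Case $K\le\gamma$.} Under every prior, let $f=\varepsilon\theta$ with $\theta\sim\N(0,I_N)$ and $\varepsilon^2=2\sigma^2\gamma/T\le1$. By \eqref{eq:lowrank}, $\hat\gamma_T\le\gamma$.

Let $\nu_t(x)$ and $1-V_t(x)$ be the posterior mean and variance of $\theta_x$. A query raises one $V_t(x)$ by at most $\varepsilon^2/\sigma^2$, so $\sum_xV_t(x)\le2\gamma$ for $t\le T$. Given the past and the selected arm, the increment of $\nu_t(x)$ is centered Gaussian, with variance equal to the increment of $V_t(x)$. Hence $\cosh(a\nu_t(x))e^{-a^2V_t(x)/2}$ is a martingale with mean $1$, for any $a>0$. Since $V_t(x)\le1$,
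\[
\sum_x\E[\cosh(a\nu_t(x))-1]\le e^{a^2/2}\sum_x\E\big[1-e^{-a^2V_t(x)/2}\big]\le\gamma a^2e^{a^2/2}\le\gamma e^{a^2}.
\]
By Jensen's inequality, $\exp(a\,\E\nu_t(x_t))\le2\,\E\cosh(a\nu_t(x_t))\le(2+2\gamma)e^{a^2}$. Taking $a^2=\log(2+2\gamma)$ gives $\E f(x_t)\le2\varepsilon a\le\frac23\varepsilon\sqrt{\log N}$. On the other hand, $\E\max_x\theta_x\sim\sqrt{2\log N}$, so $\E f(x^*)\ge\varepsilon\sqrt{\log N}$ when $N_0$ is large. Thus $\BR(T)\ge\frac13\sigma\sqrt{2T\gamma\log N}$.

\medskip\noindent\textbf{Case $K>\gamma$.} Here $K\ge2$, and hence $K>\log N\log2\ge4$ when $N_0$ is large. Let $d=\lfloor\frac12\log_2N\rfloor$. Since $K2^d\le N$, we can choose $K$ disjoint blocks of arms, each indexed by $\{\pm1\}^d$. Under prior $p$, arm $u$ of block $p$ has value $\varepsilon\langle\theta,u\rangle/\sqrt d$, where $\theta\sim\N(0,I_d)$ and $\varepsilon^2=\sigma^2K/(4T)\le1$. All other arms have value $0$. By \eqref{eq:lowrank}, $\hat\gamma_T\le\frac d2\log(1+K/(4d))\le\log N\log K\le\gamma$.

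Let $\Q_p$ be the law of the $T$ rounds given $p^*=p$, and let $\Q_0$ be their law when $f=0$. Let $n_p$ be the expected number of queries in block $p$ under $\Q_0$. Convexity of the Kullback--Leibler divergence and its chain rule give $\mathrm{KL}(\Q_0\|\Q_p)\le\varepsilon^2n_p/(2\sigma^2)$. The average of this over $p$ is at most $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. So each $x_t$ lies in block $p^*$ with probability at most $1/K+1/4\le1/2$.

The maximum $f(x^*)=\varepsilon\|\theta\|_1/\sqrt d$ has mean $\varepsilon\sqrt{2d/\pi}$ and second moment at most $\varepsilon^2d$. The Cauchy--Schwarz inequality gives $\E f(x_t)\le\varepsilon\sqrt{d/2}$. Hence $\BR(T)\ge0.09\,T\varepsilon\sqrt d=0.045\,\sigma\sqrt{TKd}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hplower}]
Let $n=\lceil100T/K\rceil\ge d$ and $\varepsilon^2=\alpha\sqrt d/n$, where $\alpha\in(0,1)$ is a small absolute constant. The arms are the triples $(p,i,s)\in\{1,\dots,K\}\times\{1,\dots,d\}\times\{\pm1\}$. Under prior $p$, let $f(p,i,s)=s\varepsilon\theta_i$ with $\theta\sim\N(0,I_d)$, and let $f$ vanish outside block $p$. The bound on $\hat\gamma_T$ follows from \eqref{eq:lowrank}.

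When $p_t=p$, the selected arm lies in block $p$ almost surely, and its law depends only on the earlier data from that block. Also $P_t(p)\propto\Lambda_p$, where $\Lambda_p$ is the likelihood ratio of the data from block $p$ under prior $p$ against pure noise. We may therefore generate in advance one run of GP-TS for each block, and let HP-GP-TS advance run $p_t$ by one step in round $t$. Let $\Q_1$ be the law of the run in the true block and $\Q_0$ its law in any other block. Call a run \emph{quiet} if its likelihood ratio $\Lambda$ stays in $[1/2,2]$ during its first $n$ steps.

\medskip\noindent\textbf{Step 1: a run spreads its queries evenly.}
Within one run, let $N_i$ count the queries of coordinate $i$, and let $U_i$ be the sum of their rewards, each multiplied by the sign of its arm. The posterior coordinates $\tilde\theta_i$ are independent. The density of $\tilde\theta_i$ at $a$ is proportional to
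\[
e^{-a^2/2}\exp\big(\varepsilon U_ia-\varepsilon^2N_ia^2/2\big).
\]
Its mean is at most $\varepsilon|U_i|$ in absolute value, and its variance is at most $1$. Let $r=1+\sqrt{2\log d}$. Let $\zeta$ be the first step after which some $i$ has $\varepsilon|U_i|>1/(3r)$ or $\varepsilon^2N_i>2/(3r^2)$.

At the start of each step up to $\zeta$, the second factor above lies in $[1/2,2]$ for $|a|\le r$. So the densities $g_i$ and distribution functions $\Phi_i$ of the $|\tilde\theta_i|$ satisfy $g_i/\Phi_i\le16\,g_j/\Phi_j$ on $(0,r]$, for all $i,j$. Coordinate $i$ is therefore selected with probability
\begin{equation}\label{eq:even}
\int_0^\infty\frac{g_i}{\Phi_i}\prod_j\Phi_j\le\frac{16}d\int_0^r\Big(\prod_j\Phi_j\Big)'+\Pb(|\tilde\theta_i|>r)\le\frac{17}d.
\end{equation}
Stop the processes $\exp(\pm d^{1/4}\varepsilon U_i)$ and $\exp(\sqrt d\,\varepsilon^2N_i/2)$ at $\zeta$, and note that $\sqrt d\,\varepsilon^2\le1$. Under $\Q_0$, one step multiplies each process, in conditional expectation, by at most
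\[
1+\frac{17}d\big(e^{\sqrt d\varepsilon^2/2}-1\big)\le e^{17\alpha/n}.
\]
The maximal inequality for nonnegative supermartingales and a union bound give
\begin{equation}\label{eq:zeta}
\Q_0(\zeta\le n)\le d\,e^{17\alpha}\big(2e^{-d^{1/4}/(3r)}+e^{-\sqrt d/(3r^2)}\big),
\end{equation}
which tends to $0$ as $d\to\infty$.

\medskip\noindent\textbf{Step 2: most runs are quiet.}
Let $\zeta'$ be the first step after which $\Lambda\notin[1/2,2]$, and let $\rho=\min\{n,\zeta,\zeta'\}$. When coordinate $i$ is queried, the reward has conditional law $\N(0,1)$ under $\Q_0$. Under $\Q_1$ it has conditional law $\N(a,1+b)$, with $|a|\le\varepsilon^2|U_i|$ and $0\le b\le\varepsilon^2$. We have $\mathrm{KL}(\N(0,1)\|\N(a,1+b))\le(a^2+b^2)/2$, and $\E_{\Q_0}\sum_iU_i^2\le n$ at each of the first $n$ steps. By \eqref{eq:even} and the chain rule, the divergence between the runs stopped at $\rho$ is
\[
\E_{\Q_0}[-\log\Lambda(\rho)]\le\frac{n\varepsilon^4}2\Big(\frac{17n}d+1\Big)\le9\alpha^2.
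\]
Now $\E_{\Q_0}\Lambda(\rho)=1$, and the nonnegative function $\Lambda-1-\log\Lambda$ exceeds $1/6$ outside $[1/2,2]$. So the event $\mathcal B=\{\min(\zeta,\zeta')\le n\}$ has $\Q_0(\mathcal B)\le54\alpha^2+\Q_0(\zeta\le n)$. This event is determined by the stopped run, so Pinsker's inequality gives $\Q_1(\mathcal B)\le\Q_0(\mathcal B)+3\alpha$. By \eqref{eq:zeta}, we can fix $\alpha$ and $d_0$ so that a run is quiet with probability at least $0.99$ under both laws.

\medskip\noindent\textbf{Step 3: the true block is rarely played.}
Enlarge $d_0$ so that $\max_i|\theta_i|\ge\sqrt{\log d}$ with probability at least $0.99$. By Markov's inequality, at least $3K/4$ runs are quiet with probability at least $0.96$. So with probability at least $0.94$, both events hold and the true run is quiet. Condition on any such $p^*$, $\theta$ and runs.

Up to time $T$, at most $T/n\le K/100$ runs advance more than $n$ steps. Hence at least $K/2$ runs always have $\Lambda\ge1/2$. While the true run has advanced fewer than $n$ steps, it follows that $P_t(p^*)\le8/K$. The number $N^*$ of rounds spent in the true block thus satisfies $\E\min\{N^*,n\}\le8T/K\le0.08n$. With conditional probability at least $0.92$, we have $N^*<n\le T/2$. Every other round has regret $\varepsilon\max_i|\theta_i|$. Therefore
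\[
\BR(T)\ge0.94\cdot0.92\cdot\frac T2\,\varepsilon\sqrt{\log d}.
\]
The theorem follows because $\varepsilon^2\ge\alpha K\sqrt d/(101T)$.
\end{proof}

\end{document}
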